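# Zero, one or linearly many: the shared names that entropy alone guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guha argued that the number of names two parties must share, in order to refer to entities by description, is inversely proportional to the entropy of their world. We determine what entropy alone guarantees when both parties see the same graph. Let a graph with $N$ nodes and a fixed set of arc labels come from any source whose entropy rate, in the equipartition sense, is at least a fraction $h$ of the maximum. With high probability, a fraction $\sqrt{2h-1}-o(1)$ of the nodes can be referred to with no shared name (for $h\ge 1/2$), and a fraction $2\sqrt h-1-o(1)$ with one suitably chosen name. The descriptions use three variables and are resolved in polynomial time. Both fractions are optimal over such sources, even with unlimited computation, and the second stays optimal with $o(N)$ names. We also find, for every even $m$, the exact exponent of the probability that two-dimensional Weisfeiler–Leman refinement fails to single out at least $m$ nodes of a uniformly random graph.

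## 1 Introduction

Two programs that hold the same facts need not use the same identifiers. One of them can still point to an entity by saying how it is related to others. Guha [10] modelled this as communication about a labelled graph in which a few nodes have shared names. He proposed that $2\log N/H$ names are needed when descriptions have entropy $H$ per symbol. He also argued that, with rich enough descriptions, any positive entropy brings the number down to a constant.

His stated assumption is an equipartition property, but his argument also treats the descriptions of different nodes as independent. Real collections of facts have duplicates, symmetries and constraints. We ask how far the results can be improved, and where they must fail, when entropy is the only assumption.

### 1.1 Problem Model

A source produces a graph, and the sender and receiver each get a copy with private node identifiers. We know nothing about the source except that its entropy rate is at least $h\in[0,1]$, where $h=1$ is the rate of independent uniform labels. We want the fraction of nodes to which the sender is guaranteed to be able to refer.

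Symmetry is one obstacle, since nodes exchanged by an automorphism cannot be told apart. Computation could be a second, since there are graphs without symmetry on which descriptions with few variables distinguish nothing. We show that the second obstacle does not lower the guarantee.

### 1.2 Summary of Results

All results assume identical views and a fixed number $r\ge2$ of labels.

1. **The sharing required.** The optimal guaranteed fractions, up to $o(1)$, are as follows (Theorems 2–4).

   | Entropy rate | No name | One chosen name | Any $o(N)$ names |
   |---|---|---|---|
   | $h\le 1/4$ | $0$ | $0$ | $0$ |
   | $1/4<h\le 1/2$ | $0$ | $2\sqrt h-1$ | $2\sqrt h-1$ |
   | $1/2<h\le1$ | $\sqrt{2h-1}$ | $2\sqrt h-1$ | $2\sqrt h-1$ |

   So the number of names needed to guarantee a positive fraction is zero, one, or linear in $N$.

2. **The descriptions required.** Three variables attain every entry of the table. The reason is a counting theorem. At most $r^{R/2+o(N^2)}$ graphs have at most $R$ classes of ordered pairs under such descriptions (Theorem 1).

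3. **Uniformly random graphs.** For even $m$, the probability that at least $m$ nodes lack a unique three-variable description is $r^{-(1+o(1))(mN/2-m^2/4)}$ (Theorem 5). This gives polynomial-time canonical labelling of all but a fraction $2^{-N2^{(\log N)^c}}$ of ordinary graphs, for some $c>0$.

## 2 Outline of paper

We give the model and three examples, review earlier work, and define the entropy rate. Section 6 proves the counting theorem. Section 7 derives the bounds on sharing. Logarithms are to base 2, and constants may depend on $r$.

## 3 Communication model

1. The world is a graph $G$ on $V=\{1,\dots,N\}$. Each unordered pair of nodes carries a label from $\{1,\dots,r\}$, one of which may stand for the absence of an arc. The symmetric matrix $A$ holds the labels and has zero diagonal.

2. Some $K$ nodes have shared names. As in [10], they may be chosen to suit the graph. In the receiver's copy, the other nodes are renumbered by a uniformly random permutation that neither party knows.

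3. The sender picks a node $v$ and sends a message. The receiver must output his copy of $v$.

Condition on $G$, $v$, the message and the receiver's copy. The renumbering is then uniform on a coset of the group of automorphisms that fix the named nodes. Hence every scheme satisfies

$$\Pr[\text{success}\mid G,v]\le \frac1{|\text{orbit of }v\text{ under that group}|}.\tag{1}$$

We call $v$ *referable* if some scheme succeeds on it with probability greater than $1/2$.

### 3.1 Simplifying Assumptions

The labels and the description language are shared, the channel is noiseless, and the two views agree. We assume no independence between arcs.

### 3.2 Examples

Let $m\le N$ be even, and put $q(m)=mN/2-m^2/4$.

1. **Mirror.** Let $\sigma$ be a product of $m/2$ disjoint transpositions. It has $\binom N2-q(m)+m/2$ orbits on unordered pairs. Give each orbit an independent uniform label. Without names, at most $N-m$ nodes are referable.

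2. **Twins.** Take a uniformly random graph on $N-m/2$ nodes and duplicate $m/2$ of them, with a fixed label between a node and its copy. Each pair of twins can be exchanged separately. With $K$ names, at most $N-m+2K$ nodes are referable.

3. **Clones.** Take a uniformly random graph on $n$ nodes and add $N-n$ copies of one node, with a fixed label among the copies and their original. With $K$ names there are at most $n+K$ orbits.

## 4 Related Work

- **Reference by description.** The model is from [10]. Guha and Gupta [11] add ambiguous names and estimate the size of purely structural descriptions, under ergodicity and uniformity assumptions.

- **Canonical labelling.** Babai, Erdős and Selkow [3] showed that almost all graphs can be labelled by simple refinement, so uniformly random graphs need no names. Babai and Kučera [4] reduced the failure probability to $\exp(-cN\log N/\log\log N)$, the smallest bound we know of in the literature. Gaudio, Rácz and Sridhar [8] and Anastos, Kwan and Moore [1] treat fixed graphs under independent random perturbations. These arguments use independence between arcs. We know of no earlier guarantee from the entropy rate alone.

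- **Counting symmetric and regular structures.** Counting graphs with a given automorphism goes back to Erdős and Rényi [6], and our examples are of that kind. The difficulty here is to count graphs that only look symmetric to the description language. We use Odlyzko's dimension bound [15]. Ferber, Jain and Zhao [7] sharpened that bound to count Hadamard matrices row by row, saving a constant factor in the exponent. We need a larger saving, and get it from the reverse Minkowski theorem of Regev and Stephens-Davidowitz [16] and the extremal sublattices of semistability theory [9]. The greedy choice of a small fingerprint follows Kleitman and Winston [13].

## 5 Graph model

A source is a sequence of distributions $p_N$ on graphs with $N$ nodes. It has *entropy rate at least $h$* if, for every $\varepsilon>0$,

$$\Pr\Big[p_N(G)\le r^{-(h-\varepsilon)\binom N2}\Big]\to1 .$$

This is one half of the asymptotic equipartition property. If $m=(1-f)N+O(1)$, the mirror has rate $(1+f^2)/2$ and the twins have rate $(1+f)^2/4$. The clones have rate $(n/N)^2$ in the limit.

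Equipartition along rows, as assumed in [10], does not rule out the twins. Take $m=N$ and permute the nodes at random. With high probability, any fixed $o(\sqrt N)$ nodes contain no pair of twins, and then they span a uniformly random graph. Yet $N/2$ names are needed to refer to all nodes.

## 6 Descriptions

A *description* is a formula built from arc labels, equality, connectives and counting quantifiers ("there are at least $j$ nodes such that"). It may use three variables, which can be reused. Two ordered pairs have the same *type* if they satisfy the same descriptions. The *rank* of $G$ is the number of types.

The types are the classes of two-dimensional Weisfeiler–Leman refinement. They can be computed in polynomial time, in an order that does not depend on the numbering of the nodes [5, 12]. They form a coherent configuration, which means the following. Let $A_\theta$ be the 0/1 matrix of the type $\theta$.

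- The span $\mathcal A$ of the $A_\theta$ contains $I$ and $A$, and is closed under products and transposes.
- The diagonal is a union of types. The corresponding sets of nodes are the *fibers*.
- Each type $\theta$ lies in a product $X\times Y$ of fibers. Its rows in $X$ have equal sums, and its columns in $Y$ have a common sum $v_\theta$.

Without names, a node has a unique description exactly when it is alone in its fiber.

The *cells* of a node $s$ are the nonempty sets $\{u:(u,s)\in\theta\}$, with indicators $A_\theta e_s$. They partition $V$ and refine the fibers, and $\{s\}$ is one of them. If $s$ is named, a description with $s$ substituted for a free variable picks out each cell. Let $c(s)$ be the number of cells, and let $U_s=\mathcal Ae_s$ be the span of their indicators.

We use Odlyzko's bound in this form:

> **(D)** A linear space of dimension $d$ contains at most $w^d$ vectors whose coordinates each lie in a prescribed set of at most $w$ values.

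It holds because some $d$ coordinates determine the others.

### 6.1 Describing a set by its intersections

The first lemma says that a few members of any family of sets nearly identify all the others, through the sizes of intersections.

We write $\det\Gamma$ for the covolume of a lattice $\Gamma$ in its span, with $\det\{0\}=1$, and $\Gamma^*$ for its dual in that span. We need four known facts.

- **(L1)** For sublattices of $\mathbb Z^N$, $\det(\Gamma\cap\Gamma')\det(\Gamma+\Gamma')\le\det\Gamma\det\Gamma'$ [9]. The ranks on the two sides have the same sum.
- **(L2)** The map $\Gamma'\mapsto\Gamma^*\cap\Gamma'^\perp$ is a bijection from the primitive sublattices of $\Gamma$ of corank $d$ to those of $\Gamma^*$ of rank $d$. The image has determinant $\det\Gamma'/\det\Gamma$.
- **(L3)** The successive minima of a lattice $\Gamma$ of rank $d$ have product at most $d^{d/2}\det\Gamma$ (Minkowski's second theorem).
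- **(L4)** Suppose that $\Gamma$ has rank at most $N$ and that all its sublattices have determinant at least 1. Then $\sum_{z\in\Gamma}e^{-\pi\tau^2|z|^2}\le3/2$, where $\tau=10(\log N+2)$ [16]. In particular, $\Gamma$ has $2^{O(\ell^2\log^2N)}$ vectors of length at most $\ell$, for $\ell\ge1$.

**Lemma 1.** For large $N$, every $\mathcal X\subseteq\{0,1\}^N$ has a subset $\mathcal Y$ of size at most $12N\log\log N/\log N$ with the following property. Each $x\in\mathcal X$ belongs to a list of $2^{O(N/\log^2N)}$ vectors that depends only on $\mathcal Y$ and on the numbers $\langle x,y\rangle$, $y\in\mathcal Y$.

**Proof.** Put $a=\log^2N$, $b=\log^3N$ and $P=N^{1/4}$. For $\Gamma\subseteq\mathbb Z^N$ let $\psi_t(\Gamma)=\det\Gamma/t^{\operatorname{rank}\Gamma}$. Let $\varphi(\Lambda)$ be the minimum of $\psi_b$ over the sublattices of $\Lambda$. Squared determinants are positive integers, so the minimum exists and $b^{-N}\le\varphi\le1$.

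Start with $\mathcal Y$ empty, and write $\Lambda=\mathbb Z^N\cap\mathcal Y^\perp$ throughout. While some $x\in\mathcal X$ has $\varphi(\Lambda\cap x^\perp)\ge P\varphi(\Lambda)$, add it to $\mathcal Y$. This stops after at most $N\log b/\log P$ steps, which is the stated bound.

Choose, by a fixed rule, a sublattice $\Lambda_0$ of the final $\Lambda$ that minimizes $\psi_a$. Minimality has two consequences.

(i) A sublattice of $\Lambda\cap\Lambda_0^\perp$ of rank $d$ has determinant at least $a^d$. Otherwise adding it to $\Lambda_0$ would lower $\psi_a$.

(ii) A sublattice of $\Lambda_0^*$ of rank $d$ has determinant at least $a^{-d}$. This follows from (L2) for primitive sublattices, and hence holds for all. In particular, nonzero vectors of $\Lambda_0^*$ have length at least $1/a$.

Fix $x\in\mathcal X$, and let $x_0\in\Lambda_0^*$ be its projection on the span of $\Lambda_0$. We first show that there are few possibilities for $x_0$. By the stopping rule, some $\Lambda_1\subseteq\Lambda\cap x^\perp$ satisfies

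$$\psi_b(\Lambda_1)<P\varphi(\Lambda)\le P\psi_b(\Lambda_0+\Lambda_1).$$

By (L1), $\psi_b(\Lambda_0\cap\Lambda_1)<P\psi_b(\Lambda_0)$. Let $\Gamma=\Lambda_0^*\cap(\Lambda_0\cap\Lambda_1)^\perp$, and let $d$ be its rank. Then $x_0\in\Gamma$. Applying (ii), and (L2) to the saturation of $\Lambda_0\cap\Lambda_1$ in $\Lambda_0$, gives

$$a^{-d}\le\det\Gamma<Pb^{-d}.$$

Thus $d\le\log N$. If $d\ge1$, then by (ii) and (L3) the last successive minimum of $\Gamma$ is at most

$$d^{d/2}Pb^{-d}a^{d-1}=\Big(\frac{\sqrt d}{\log N}\Big)^d\frac Pa\le P.$$

So $x_0$ lies in the span of at most $\log N$ vectors of $\Lambda_0^*$ of length at most $P$.

By (ii) and (L4), applied to $a\Lambda_0^*$, there are $2^{O(\sqrt N\log^6N)}$ vectors of that length. By packing, each such span contains at most $(2a\sqrt N+1)^{\log N}$ points of $\Lambda_0^*$ of length at most $\sqrt N$. Hence $x_0$ belongs to a set of size $2^{O(\sqrt N\log^7N)}$ that depends only on $\mathcal Y$.

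Now suppose that two 0/1 vectors have the same projection $x_0$ and the same inner products with $\mathcal Y$. Their difference lies in $\Lambda\cap\Lambda_0^\perp$ and has length at most $\sqrt N$. By (i) and (L4), applied to this lattice scaled by $1/a$, there are $2^{O(N\log^2N/a^2)}=2^{O(N/\log^2N)}$ such differences. Multiplying the two counts proves the lemma. ∎

### 6.2 Nodes with many cells

If two nodes share a fiber, matching their cells gives a linear map that behaves like an automorphism. The second lemma shows that a short list of these maps nearly determines how $\mathcal A$ acts on $U_s$. Matrices carry the inner product $\langle B,C\rangle=\operatorname{tr}B^\top C$ and its norm.

Fix a fiber $Y$. For $s\in Y$, let $J_s$ be the matrix with orthonormal columns $v_\theta^{-1/2}A_\theta e_s$, indexed by the types whose columns lie in $Y$. Closure under products gives two identities.

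$$BJ_s=J_sQ_B\quad\text{for }B\in\mathcal A,\text{ where }Q_B=J_s^\top BJ_s\text{ does not depend on }s\in Y.\tag{2}$$

$$\mathbb E_{s\in Y}\,J_sQJ_s^\top\in\mathcal A\quad\text{for every }Q.\tag{3}$$

For (2), expand $BA_\theta$ in the basis of types. For (3), use $\sum_{s\in Y}A_\theta e_se_s^\top A_{\theta'}^\top=A_\theta A_{\theta'}^\top$.

Put $T_{ss'}=J_sJ_{s'}^\top$ for $s,s'\in Y$. This matrix has operator norm at most 1. It commutes with $\mathcal A$, by (2) applied to $B$ and $B^\top$. It is specified by the two indexed partitions into cells, in $O(N\log N)$ bits. The matrix $T_{ss}$ is the projection on $U_s$.

**Lemma 2.** Let $z\in Y$ and $0<\gamma<1$. There is a list of at most $\lceil4\gamma^{-1}\ln N\rceil+1$ matrices $T_{ss'}$, including $T_{zz}$, with the following property. Consider the matrices that commute with the list and are orthogonal to $\mathcal A$. Their restrictions to $U_z$ form a space of dimension at most $2\gamma N^2$.

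**Proof.** Let $M=\mathbb E\,J_sJ_s^\top$, which lies in $\mathcal A$ by (3). Let $\Pi$ project on the eigenvectors of $M$ with eigenvalue at least $\gamma$. It is a polynomial in $M$, so $\Pi\in\mathcal A$. Put

$$\mathcal B=\{B:\ B=\Pi B\Pi,\ B\perp\mathcal A\}.$$

Take $B\in\mathcal B$, and let $T=T_{ss'}$ with $s,s'$ independent and uniform in $Y$. Then

$$\mathbb E\|BT\|^2=\operatorname{tr}(B^\top BM)\ge\gamma\|B\|^2,\qquad \mathbb E\|TB\|^2=\operatorname{tr}(BB^\top M)\ge\gamma\|B\|^2,$$

$$\mathbb E\langle BT,TB\rangle=\mathbb E\langle J_s^\top BJ_s,J_{s'}^\top BJ_{s'}\rangle=\|\mathbb E\,J_s^\top BJ_s\|^2=0.$$

The last equality holds because $\langle\mathbb E J_s^\top BJ_s,Q\rangle=\langle B,\mathbb E J_sQJ_s^\top\rangle=0$ for every $Q$, by (3). Therefore $\mathbb E\|BT-TB\|^2\ge2\gamma\|B\|^2$.

Sum this over an orthonormal basis of any $d$-dimensional subspace of $\mathcal B$. The map $B\mapsto BT-TB$ has operator norm at most 2, so for some $T$ it has rank at least $\gamma d/2$ on that subspace. Add this $T$ to the list and pass to the kernel. Starting from $\mathcal B$, we reach the zero space within $\lceil4\gamma^{-1}\ln N\rceil$ steps. Finally add $T_{zz}$.

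Let $B\perp\mathcal A$ commute with the list. Then $\Pi B\Pi$ lies in $\mathcal B$ and commutes with the list, so it is zero. By (2), $Q_\Pi$ is an orthogonal projection, and

$$Q_\Pi(J_z^\top BJ_z)Q_\Pi=J_z^\top\Pi B\Pi J_z=0.$$

The corank of $Q_\Pi$ is $\operatorname{tr}J_s^\top(I-\Pi)J_s$ for every $s\in Y$. Averaging over $s$, it equals $\operatorname{tr}((I-\Pi)M)\le\gamma N$. So $J_z^\top BJ_z$ lies in a fixed space of dimension at most $2\gamma N^2$. Since $B$ commutes with $T_{zz}$, this matrix determines $B$ on $U_z$. ∎

### 6.3 Entropy of graphs with few descriptions

**Theorem 1.** For fixed $r$, and uniformly in $R$, the number of graphs on $V$ of rank at most $R$ is at most

$$r^{R/2}\cdot2^{O(N^2(\log\log N)^2/\log N)}.$$

The main term is attained. A permutation group with $R$ orbits on ordered pairs preserves at least $r^{(R-N)/2}$ graphs, all of rank at most $R$.

**Proof.** We encode a space of matrices that contains $\mathcal A$ and is only slightly larger. We then locate $A$ in that space by (D).

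*A chain of invariant subspaces.* Start with $W_0=\{0\}$. While some node $z$ has $\dim(W_0+U_z)>\dim W_0+N^{4/5}$, replace $W_0$ by $W_0+U_z$. At most $N^{1/5}$ nodes are used. Apply Lemma 2 to each of them with $\gamma=N^{-2/5}$, and let $\mathcal T$ be the union of the lists.

Call a cell or a fiber *big* if it has more than $N/\log N$ nodes. Let $V'$ be the union of the big fibers. Every big cell lies in $V'$. Call a type $\theta$ *big* if $\theta\subseteq V'\times V'$ and $v_\theta>N/\log N$. There are at most $\log N$ big fibers, at most $\log N$ big cells of any node, and hence at most $\log^2N$ big types.

Apply Lemma 1 to the indicators of the big cells of nodes in $V'$, obtaining $\mathcal Y$. Order the nodes as $s_1,\dots,s_N$, as follows. First come $j\le|\mathcal Y|$ nodes of $V'$ whose cells include all of $\mathcal Y$. The rest of $V'$ comes next, and the nodes outside $V'$ come last. Put

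$$W_i=W_{i-1}+U_{s_i},\qquad g_i=\dim W_i-\dim W_{i-1}.$$

Then $g_i\le N^{4/5}$ by the choice of $W_0$. Also $W_N=\mathbb R^N$, because $e_s\in U_s$.

Choose $g_i$ cells of $s_i$ whose indicators form a basis of $W_i$ modulo $W_{i-1}$, and call them *new*. There are at most $N$ new cells in all. If $s_i\notin V'$, then $W_{i-1}$ contains every vector supported on $V'$, so no big cell of $s_i$ is new.

Let $\mathcal L_i$ be the algebra of matrices that commute with $\mathcal T$ and with the orthogonal projections on $W_0,\dots,W_i$. Each $W_l$ is invariant under $\mathcal A$, and $\mathcal A$ is closed under transposes, so $\mathcal A\subseteq\mathcal L_i$. Write $\mathcal L_i=\mathcal A\oplus\mathcal E_i$ with $\mathcal E_i\perp\mathcal A$.

A member of $\mathcal E_i$ preserves each $W_l\cap W_{l-1}^\perp$ with $1\le l\le i$. Lemma 2 controls its action on $W_0$. Hence

$$\dim\big(\mathcal E_i|_{W_i}\big)\le N^{1/5}\cdot2\gamma N^2+\sum_lg_l^2\le3N^{9/5}.\tag{4}$$

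*The encoding.* We write down five items.

1. The set $V'$, the order of the nodes, the numbers $g_i$, and the list $\mathcal T$ with the projections $T_{zz}$ marked. This takes $O(N^{8/5}\log^2N)$ bits and determines $W_0$.

2. Every new cell that is not big, with its index $i$. A set of at most $N/\log N$ nodes takes $O(N\log\log N/\log N)$ bits. The total is $O(N^2\log\log N/\log N)$.

3. All big cells of $s_1,\dots,s_j$, marking those that are new and those in $\mathcal Y$. The big cells of one node are disjoint, so together they take $O(N\log\log N)$ bits. The total is $O(N^2(\log\log N)^2/\log N)$. The decoder now knows $\mathcal Y$, the spaces $W_0,\dots,W_j$, and $\mathcal L_j$.

4. For each big type $\theta$, the vectors $A_\theta^\top y$ for $y\in\mathcal Y$. To bound the cost, let $D\in\mathcal A$ be the coordinate projection on $V'$. Then $A_\theta^\top\in D\mathcal L_jD$, a space the decoder knows. We have $\dim D\mathcal AD\le N\log N$, since each big fiber holds the columns of at most $N$ types. We also have $D\mathcal E_jD\subseteq\mathcal E_j$, since $D\in\mathcal A$. As $\mathcal Y\subseteq W_j$, (4) shows that the image of $D\mathcal L_jD$ under $B\mapsto(By)_{y\in\mathcal Y}$ has dimension $O(N^{9/5})$. The required vectors have entries in $\{0,\dots,N\}$. By (D), all big types together take $O(N^{9/5}\log^3N)$ bits.

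5. Every remaining new big cell. Its indicator is $x=A_\theta e_{s_i}$ for a big type $\theta$ and a node $s_i\in V'$. We give $i$ and the position of $\theta$ in item 4. The decoder then knows $\langle x,y\rangle=(A_\theta^\top y)_{s_i}$ for every $y\in\mathcal Y$. By Lemma 1, a further $O(N/\log^2N)$ bits identify $x$. The total is $O(N^2/\log^2N)$.

These items determine $\mathcal L_N$ and use $O(N^2(\log\log N)^2/\log N)$ bits.

*Locating $A$.* A type equal to its transpose lies in $X\times X$ for some fiber $X$, and $X\times X$ contains at most $|X|$ types. So the symmetric matrices in $\mathcal A$ have dimension at most $(R+N)/2$. By (4), the symmetric matrices in $\mathcal L_N$ have dimension at most $(R+N)/2+3N^{9/5}$. The matrix $A$ is one of them, and each of its entries has at most $r$ possible values. Applying (D) completes the proof. ∎

## 7 Minimum Sharing Required

Consider a source of entropy rate at least $h$, and fix $\varepsilon>0$. By Theorem 1, the graphs of rank at most $(h-2\varepsilon)N^2$ with $p_N(G)\le r^{-(h-\varepsilon)\binom N2}$ have total probability $r^{-\varepsilon N^2/2+o(N^2)}$. Therefore, with high probability,

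$$\operatorname{rank}G\ge(h-o(1))N^2.\tag{5}$$

### 7.1 Case 1: No shared name

**Theorem 2.** If the entropy rate is at least $h\ge1/2$, then with high probability at least $(\sqrt{2h-1}-o(1))N$ nodes have unique three-variable descriptions that use no names.

**Proof.** Let $n$ nodes be alone in their fibers. A type in $X\times Y$ contains at least $\max(|X|,|Y|)$ pairs. So at most $n^2$ types consist of a single pair, and

$$\operatorname{rank}G\le\frac{N^2+n^2}2.\tag{6}$$

Compare this with (5). ∎

### 7.2 Case 2: One shared name

**Theorem 3.** If the entropy rate is at least $h$, then with high probability some node $s$ has at least $(\sqrt h-o(1))N$ cells. Such a node can be found in polynomial time. Once it is named:

(a) at least $(2\sqrt h-1-o(1))N$ nodes have unique three-variable descriptions;

(b) a reference to a uniformly random node is resolved correctly with probability at least $\sqrt h-o(1)$.

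**Proof.** Let $s$ maximize $c(s)$. The rank is the sum of $c(u)$ over one node $u$ from each fiber. There are at most $c(s)$ fibers, because the cells of $s$ refine them. So $\operatorname{rank}G\le c(s)^2$, and (5) gives the first claim.

A partition of $N$ nodes into $c(s)$ cells has at least $2c(s)-N$ singletons, which proves (a). For (b), the sender transmits the position of the node's cell in the canonical order, and the receiver guesses uniformly within that cell. This succeeds with probability $c(s)/N$. ∎

### 7.3 Lower bounds

**Theorem 4.** For every $h\in[0,1]$, each of the following holds for some source of entropy rate at least $h$. The bounds apply to all schemes, whatever their message length and running time, and to every choice of $K$ named nodes.

(a) With $K=0$, at most $N\sqrt{\max(2h-1,0)}+O(1)$ nodes are referable.

(b) At most $N\max(2\sqrt h-1,0)+2K+O(1)$ nodes are referable.

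(c) A reference to a uniformly random node succeeds with probability at most $\sqrt h+(K+O(1))/N$.

**Proof.** Apply (1) to the examples of Section 3.2, whose rates were computed in Section 5. For (a), use the mirror with $f=\sqrt{\max(2h-1,0)}$. For (b), use the twins with $f=\max(2\sqrt h-1,0)$. For (c), use the clones with $n=\sqrt hN+O(1)$. There the average of the right side of (1) over $v$ is the number of orbits divided by $N$. ∎

### 7.4 Referring to all but $m$ nodes

**Theorem 5.** Let the labels be independent and uniform. Uniformly over even $m$ with $2\le m\le N$, the probability that at least $m$ nodes have no unique three-variable description without names is

$$r^{-(1+o(1))(mN/2-m^2/4)}.$$

**Proof.** The permutation $\sigma$ of the mirror example is an automorphism with probability $r^{-q(m)+m/2}$. This gives the lower bound.

For the upper bound, note that $q$ is increasing on $[0,N]$ and that $q(l)\ge lN/4$ there. Put $m_0=N/\sqrt{\log N}$.

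Let $l=\max(m,m_0)$. If at least $l$ nodes share their fibers, then (6) bounds the rank by $N^2-2q(l)$. The error term in Theorem 1 is $o(lN)$, so this event has probability at most $r^{-(1-o(1))q(l)}$.

Now suppose that exactly $l$ nodes share their fibers, where $m\le l<m_0$. These nodes and their fibers can be chosen in at most $N^{2l}$ ways, and there are at most $l/2$ such fibers. Each of the other $N-l$ nodes sees a single label on each of them. So the probability is at most

$$N^{2l}r^{-l(N-l)/2}=r^{-(1-o(1))q(l)}.$$

Summing over $l$ costs a factor of at most $N=r^{o(q(m))}$. ∎

**Corollary.** For some $c>0$, a deterministic polynomial-time algorithm canonically labels all but a fraction $2^{-N2^{(\log N)^c}}$ of the ordinary graphs on $N$ nodes, for large $N$, and rejects the rest.

**Proof.** Babai [2] canonically labels graphs on $m$ nodes, and hence node-coloured graphs, in time $2^{O((\log m)^C)}$ for a constant $C>1$. Let $m$ be the largest even integer at most $2^{(\log N)^{1/C}}$.

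Compute the fibers, and reject if at least $m$ nodes share theirs. Otherwise, order the singleton fibers canonically. Order the remaining nodes by applying Babai's algorithm to the graph they induce, coloured by fiber. Adjacency to a singleton depends only on the fiber, so the resulting form is canonical.

The time is polynomial in $N$. By Theorem 5 the rejected fraction is $2^{-(1/2-o(1))mN}$, so any $c<1/C$ works. ∎

### 7.5 Discussion

1. Positive entropy does not make a constant number of names sufficient. For every $h<1$, some source of rate at least $h$ needs linearly many names to refer to all but $o(N)$ nodes. For $h\le1/4$, some source needs linearly many to reach any positive fraction.

2. For these guarantees, the tradeoff between decoding time and sharing ends at three variables. Richer descriptions add nothing, by Theorem 4. Two variables without names are too few, since they distinguish no nodes of a regular graph. For $r=2$, uniformly random regular graphs of degree about $N/2$ have entropy rate 1 [14].

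3. There is no communication overhead. Each reference in Theorems 2 and 3 is a position in a canonical list, and takes $\lceil\log N\rceil$ bits.

4. Improving the corollary to a fraction $2^{-N^{1+\varepsilon}}$, for a fixed $0<\varepsilon<1$, would put graph isomorphism in randomized polynomial time. Given two graphs on $m$ nodes, take $N=\lceil(2m)^{1/\varepsilon}\rceil$, and add to each a disjoint copy of the same random graph on $N-m$ nodes. Each result is uniform on a family of density at least $2^{-mN}$, so it is rejected with probability at most $2^{-mN}$. The results are isomorphic exactly when the given graphs are.

5. We have not treated differing views, and we do not claim that the error term in Theorem 1 is sharp.
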